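# Species Trees Are Identifiable under Non-Exchangeable Gene Duplication and Loss with Bounded Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Species trees are increasingly estimated from multi-copy gene families. The identifiability theorems behind this practice treat the copies of a gene as exchangeable, and so exclude the biased and convergent losses that can mislead an analysis. We remove this assumption. Each copy carries a hidden heritable state, and copies evolve independently given their states. Duplication and loss rates are *arbitrary bounded functions* of the state and of the position in the species tree. We prove that the distribution of true unrooted gene tree topologies determines the unrooted species tree. We also give a consistent polynomial-time estimator that needs no knowledge of the model, whereas ASTRAL-multi can be inconsistent. Both positive results extend to incomplete lineage sorting (ILS), provided that duplications leaving the parent copy's state unchanged occur at a positive rate. Suppose now that there is no ILS, that the bound on duplication is fixed, and that every copy has probability at least $s$ of being represented in each species below it. Then the worst-case number of genes needed to resolve four species is $\exp(\Theta(s^{-1}\log(1/s)))$ as $s\to0$, and our estimator attains this order. Without a bound on duplication rates, identifiability fails.

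**Keywords:** Species trees · gene duplication and loss · hidden paralogy · identifiability · statistical consistency · sample complexity.

## 1 Introduction

A gene tree need not agree with the tree of the species that carry the gene. Two major causes are incomplete lineage sorting (ILS) and gene duplication and loss (GDL). Under GDL the data are MUL-trees, in which one species may label several leaves, and we are not told which nodes are duplications.

The theory for such data is well developed when all copies behave alike. Legried, Molloy, Warnow and Roch [9] proved that the unrooted species tree is identifiable under the birth-death model of [2], and that ASTRAL-multi [14] is statistically consistent. Markin and Eulenstein [12] and Hill, Legried and Roch [6] extended the quartet approach to the DLCoal model [15], which adds ILS, and [6] bounds the number of genes required. These proofs all show that the correct quartet is the most frequent one. They do so using *exchangeability*: every copy in a genome has the same prospects.

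Real copies do not have the same prospects. Young duplicates are lost quickly [10]. After a whole-genome duplication, one subgenome may lose more genes than the other [16]. Unrelated lineages lose the same genes when they adapt to similar conditions [1]. Losses of this kind can leave paralogs that look like orthologs and that support a wrong tree [17,18]. The guarantees we know of that allow general loss patterns assume this difficulty away. FastMulRFS requires that GDL never produce a bipartition conflicting with the species tree [13], and ASTRAL-Pro requires correctly rooted gene trees with correctly tagged duplications [19]. This leaves a basic question: can selection on gene copies make one species tree imitate another exactly?

We prove that it cannot, if rates are bounded and copies evolve independently given their hidden states. No parametric form, molecular clock or smallness condition is needed. In Section 3 we establish identifiability of the unrooted species tree from true gene trees, and consistency of a new polynomial-time estimator, described in Section 2. With one further assumption on duplications, both results also hold under ILS. The models covered include that of [9] and DLCoal with any positive duplication rate.

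Section 4 gives the limits. ASTRAL-multi can converge to a wrong tree, and the bound on duplication rates cannot be dropped. Without ILS, the sample complexity of our estimator for four species is optimal up to a constant factor in the exponent. Section 5 lists open problems.

## 2 Species tree estimation from alternating chains

We observe $k$ unrooted binary MUL-trees $t_1,\dots,t_k$ with labels from a set of $n\ge4$ species. We seek the unrooted topology of the species tree $T$.

**Chains.** Let $A,B,C,D$ be distinct species and let $m\ge1$. An *$ABCD$-chain of length $m$* in a gene tree is a sequence of leaves $(a,x_1,\dots,x_m,d)$ such that:

- $a$ belongs to $A$ and $d$ belongs to $D$;
- $x_i$ belongs to $B$ for odd $i$ and to $C$ for even $i$;
- $x_1,\dots,x_m$ branch off the path from $a$ to $d$ at $m$ distinct vertices, in this order.

A chain induces a caterpillar and is determined by its set of leaves. Let $N_m(ABCD)$ be the number of such chains, and let $f_m(ABCD)$ be its expectation. Note that $N_2(ABCD)$ counts the quartets $ab|cd$, which is the statistic used by ASTRAL-multi.

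The splits of a caterpillar separate either a single leaf or an initial segment from the rest. Hence, under any rooting of the gene tree,

$$\text{a clade that contains at least two leaves of a chain contains } x_1 \text{ or } d. \tag{1}$$

**The chain estimator.** For $k\ge16$, put $\varepsilon=k^{-1/10}$ and $m_k=\lceil \log k/\log\log k\rceil$. Let $\hat f_m(ABCD)$ be the average of $\min\{N_m(ABCD),\varepsilon^{-2}\}$ over the gene trees. Define

$$\hat\sigma(ABCD)=\min_{1\le m\le m_k}\frac{\hat f_{m+1}(ABCD)+\varepsilon}{\hat f_m(ACBD)+\varepsilon}. \tag{2}$$

Within a set $\mathcal Q=\{A,B,C,D\}$, the *score* of the pair $\{A,B\}$ is the minimum of $\hat\sigma$ over its four orderings $ABCD$, $BACD$, $ABDC$ and $BADC$.

For each $\mathcal Q$, choose the quartet that separates a pair of highest score from the other two species. If these quartets come from one binary tree, return it. That tree is unique [3] and can be found by inserting the species one at a time. Otherwise return any tree.

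The counts are easy to compute. Fix $a$ and $d$, start with $c_0=1$ and $c_j=0$ for $j>0$, and scan the subtrees hanging from the path in order. At each subtree, update $c_j\leftarrow c_j+w_jc_{j-1}$ for decreasing $j$. Here $w_j$ is the number of $B$-leaves in the subtree if $j$ is odd, and the number of $C$-leaves if $j$ is even. For gene trees with at most $r$ leaves, all scores take $O(kn^4r^3\log k)$ arithmetic operations. The estimator therefore runs in polynomial time.

## 3 Theoretical results

We first define the model, then prove identifiability, and finally analyze the estimator. Gene trees are independent, identically distributed and known without error.

### 3.1 Gene duplication and loss with hidden states

The species tree $T$ is rooted and binary, with finite positive edge lengths and possibly a stem edge above the root. It need not be ultrametric. Finitely many points in the interiors of its edges may be marked as whole-genome duplications (WGDs).

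**The hidden-state GDL model.** A family starts from one copy, in a random state, at the top of $T$. It then evolves down $T$ as a branching Markov process, so that distinct copies have independent futures given their current states. The state space and the dynamics of the state are arbitrary.

- A copy in state $\xi$ at the point $x$ of $T$ duplicates at rate $\lambda(x,\xi)\le\bar\lambda$ and is lost at rate $\mu(x,\xi)\le\bar\mu$.
- At a WGD, it duplicates with a probability depending on $(x,\xi)$.
- A duplication produces a *mother* and a *daughter* copy. A speciation produces one copy on each child edge. In both cases the two new states have an arbitrary joint law depending on $(x,\xi)$.
- At a leaf, the copy is observed with a probability that depends on $(x,\xi)$ and is at least $p>0$.

Removing unobserved lineages and suppressing nodes of degree two gives the *locus tree*. The observed gene tree is its unrooted topology, which may be empty.

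The state can record a copy's age, function, subgenome or entire ancestry, as well as random effects shared by its family. A single state, with no WGDs and $p=1$, gives the model of [9]. The finite constants $\bar\lambda,\bar\mu$ and the constant $p$ are unknown.

Let $H$ be the greatest length of a path from the top of $T$ to a leaf, and let $W$ be the greatest number of WGDs on such a path. Two parameters appear in our bounds:

- the *duplication bound* $\Lambda=\bar\lambda H+W$;
- a *survival bound* $s\in(0,1/3]$, such that every copy, in any state, has probability at least $s$ of leaving an observed descendant in any given species below it.

A survival bound always exists. Indeed, the line that follows the mother at each duplication survives to a given species, and is observed there, with probability at least $s_0=pe^{-\bar\mu H}$.

**The hidden-state DLCoal model.** To add ILS we follow [15]. One lineage starts at each leaf of the locus tree and moves upward. Each pair of lineages in the same locus edge coalesces at a positive rate, which is constant on each edge of $T$ and above the top of $T$. The process is conditioned so that, at each duplication node of the locus tree, exactly one lineage arrives from the daughter side. We observe the unrooted topology of the resulting genealogy.

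In this model we make one more assumption.

> **(N)** For some $\lambda_0>0$, the duplications of every copy include *neutral* duplications, which occur at rate $\lambda_0$ and leave the mother's state unchanged.

The state of the daughter is unrestricted. The usual DLCoal model with a positive duplication rate satisfies (N).

### 3.2 Identifiability of the species tree

Here is the idea. Suppose that $A$ and $B$ are sisters among four species, and consider a chain that begins $(a,c,\dots)$. The speciation separating $A$ from $B$ handed $B$ a copy of the ancestor of $a$. Selection can make the survival of that copy unlikely, but its probability is at least $s$. So the chain can be lengthened to $(a,b,c,\dots)$ at a constant cost.

If the same were true with $B$ and $C$ interchanged, we could alternate the two steps forever, and the expected number of chains of length $m$ would decay at most exponentially. But a long chain needs many nested duplications within a finite time, and these are rarer than any exponential.

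**Theorem 1 (Identifiability).** *Consider two models, each a hidden-state GDL model or a hidden-state DLCoal model satisfying (N). Their state spaces, rates, bounds and edge lengths may differ. If they give the same distribution of unrooted MUL-trees, then their species trees have the same unrooted topology.*

*Proof.* Fix $\mathcal Q=\{A,B,C,D\}$. Let $T^{\mathcal Q}$ be the union of the paths from the top of $T$ to these four species. We prove two lemmas here without ILS. Their proofs with ILS are in Appendices A.1 and A.2.

**Lemma 1 (Extension).** *There is $\eta\in(0,1/3]$ such that, whenever $\{A,B\}$ is a cherry of the rooted tree $T^{\mathcal Q}$,*

$$f_{m+1}(ABCD)\ge\eta\, f_m(ACBD)\qquad\text{for all } m\ge1. \tag{3}$$

*Without ILS, one can take $\eta=s$.*

*Proof (without ILS).* Let $v$ be the most recent common ancestor of $A$ and $B$, and let $y_1,\dots,y_I$ be the copies that arrive at $v$. Each splits into an $A$-side copy and a $B$-side copy. Let $Z_i$ be the number of $B$-leaves descending from $y_i$.

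Let $\mathcal F$ record the initial states of the $B$-side copies and the whole history apart from their later evolution. Given $\mathcal F$, the $Z_i$ are independent, with means at least $s$.

The leaves below $y_i$ form a clade with no leaf from $C$ or $D$. By (1), an $ACBD$-chain uses at most one of them. Replace each $B$-leaf of such a chain by its ancestor $y_i$, and call the result a *skeleton*. Whether a sequence of this form has the topology of a chain is determined by $\mathcal F$.

For a possible skeleton $\gamma$, let $J(\gamma)$ index the copies $y_i$ that stand for its $B$-leaves. Let $y_{i(\gamma)}$ be the ancestor of its leaf $a$, so that $i(\gamma)\notin J(\gamma)$. Then

$$N_m(ACBD)=\sum_\gamma\prod_{j\in J(\gamma)}Z_j .$$

Any $B$-leaf $b$ below $y_{i(\gamma)}$ forms a cherry with $a$ when it is added to the chain. So $(a,b,x_1,\dots,x_m,d)$ is an $ABCD$-chain, and

$$N_{m+1}(ABCD)\ge\sum_\gamma Z_{i(\gamma)}\prod_{j\in J(\gamma)}Z_j .$$

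For $i\notin J$, conditional independence gives

$$\mathbf E\Big[Z_i\prod_{j\in J}Z_j\,\Big|\,\mathcal F\Big]\ge s\,\mathbf E\Big[\prod_{j\in J}Z_j\,\Big|\,\mathcal F\Big]. \tag{4}$$

Sum over $\gamma$ and take expectations. □

**Lemma 2 (Decay).** *For every ordering of $\mathcal Q$ and every $z>0$, we have $\sum_m f_mz^m<\infty$. Moreover, there is $K\ge1$, depending only on $\Lambda$, such that $\mathbf E[N_m^2]\le K^m$ and, without ILS, $f_m\le K^m/m!$.*

*Proof (without ILS).* Let $Y$ be the process on $T^{\mathcal Q}$ in which every copy duplicates at rate $\bar\lambda$ and at every WGD, is never lost, and is always observed. By thinning, the true history on $T^{\mathcal Q}$ embeds in $Y$, with mothers and daughters preserved.

In $Y$, a copy has on average at most $M=4e^\Lambda$ descendants at any given lower point. The same bound holds for its descendants at the four leaves together. Let $\nu$ be the measure on $T^{\mathcal Q}$ with density $\bar\lambda$ and unit atoms at the WGDs and the three speciations. Its total mass is at most $L=4\Lambda+3$.

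A set of $j$ leaves of $Y$ determines a *plan*. This is the rooted tree they induce, with unlabeled leaves. Each internal node is marked by its point in $T^{\mathcal Q}$, and its two children are distinguished as mother and daughter or by their species edges. We measure sets of plans by summing $\nu^{\otimes(j-1)}$ over the ordered tree shapes, and write $\nu_j$ for this measure. For any measurable set $\mathcal P$ of plans,

$$\mathbf E\big[\#\{j\text{-sets of leaves with plan in }\mathcal P\}\big]\le M^{2j-1}\,\nu_j(\mathcal P). \tag{5}$$

This is a many-to-few calculation (compare [5]), and it follows by induction on $j$, for a copy starting at any point. The expected number of branchings in $dx$ is at most $M\nu(dx)$. The two subtrees of a branching are independent. A single leaf contributes a factor of at most $M$.

A chain of length $m$ is a caterpillar with $j=m+2$ leaves. It has at most $2j$ rootings, and each rooting has at most $2^{j-1}$ orderings of children. By (1), the rooted tree has at most two cherries. Its internal nodes therefore split into two descending sequences, of sizes $i$ and $j-1-i$, say.

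The strictly descending $i$-tuples of points have $\nu^{\otimes i}$-measure at most $L^i/i!$. Since $1/(i!(j-1-i)!)\le2^{j-1}/(j-1)!$, we obtain

$$f_m\le 2j\,M^{2j-1}\frac{(4L)^{j-1}}{(j-1)!}\le\frac{K^m}{m!}.$$

For the second moment, let $R$ be the number of leaves of $Y$. The number of copies in one species arises from at most $2W+1$ branching stages. Each stage is a doubling or has a geometric offspring law of mean at most $e^\Lambda$. By Hölder's inequality, $\mathbf E[(1+\alpha)^{2R}]\le2$ for some $\alpha=\alpha(\Lambda)>0$. Finally,

$$N_m\le\binom{R}{m+2}\le\alpha^{-(m+2)}(1+\alpha)^R .$$

This second-moment argument applies with or without ILS. □

We return to the theorem. We first note that

$$f_1\ge s^3\quad\text{for every ordering of }\mathcal Q. \tag{6}$$

It suffices to show that any three species are all observed with probability at least $s^3$. The first is observed with probability at least $s$. If the species considered so far are observed, then some copy reaches the vertex where the path to the next species leaves their paths. Conditioning as in Lemma 1 gives another factor $s$.

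Call a pair in $\mathcal Q$ *extendable* if (3) holds for all four of its orderings with some $\eta>0$. This property depends only on the gene tree distribution. The rooted tree $T^{\mathcal Q}$ has a cherry, say $\{A,B\}$, and it is extendable by Lemma 1.

Suppose that a pair sharing exactly one species with it, say $\{A,C\}$, is also extendable. Put

$$u_m=\begin{cases}f_m(ACBD)& m\text{ odd},\\ f_m(ABCD)& m\text{ even}.\end{cases} \tag{7}$$

Then, for some $\eta>0$, we have $u_{m+1}\ge\eta u_m$ for all $m$. By (6), $u_m\ge\eta^{m-1}s^3$. This contradicts Lemma 2 with $z=1/\eta$.

So an extendable pair exists, and every extendable pair is a side of the true quartet. The distribution thus determines every quartet of $T$, and the quartets determine the unrooted tree [3]. □

### 3.3 Statistical consistency of the chain estimator

Extendability involves infinitely many inequalities. The next result shows that the truncation and smoothing in (2) test it correctly, with no knowledge of $s$ or $\Lambda$.

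**Theorem 2 (Statistical Consistency).** *For each model in Theorem 1 there is $k_0$ such that, for $k\ge k_0$, the chain estimator returns the unrooted topology of $T$ with probability at least $1-n^4\exp(-k^{1/3})$. In particular, it converges to that topology almost surely. Without ILS, one can take*

$$k_0=\exp\big(K'\,s^{-1}\log(1/s)\big),$$

*where $K'$ depends only on $\Lambda$.*

*Proof.* Truncation changes the mean of $N_m$ by at most $\varepsilon^2\mathbf E[N_m^2]\le\varepsilon^2K^m$. Since $K^{m_k+1}=k^{o(1)}$, this is at most $\varepsilon/4$ for all $m\le m_k+1$, once $k$ exceeds a constant depending on $\Lambda$.

By Hoeffding's inequality, each $\hat f_m$ differs from its mean by more than $\varepsilon/4$ with probability at most $2\exp(-k^{2/5}/8)$. Take a union bound over the lengths and the ordered 4-tuples of species. For large $k$, with probability at least $1-n^4\exp(-k^{1/3})$,

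$$|\hat f_m-f_m|\le\varepsilon/2\quad\text{for all 4-tuples and all } m\le m_k+1. \tag{8}$$

Assume (8). Let $\{A,B\}$ be a cherry of $T^{\mathcal Q}$, and let $\eta\le1/3$ be as in Lemma 1. For each of the four orderings of this pair,

$$\hat f_{m+1}(ABCD)+\varepsilon\ \ge\ \eta f_m(ACBD)+\varepsilon/2\ \ge\ \eta\big(\hat f_m(ACBD)+\varepsilon\big).$$

So the cherry has score at least $\eta$.

Suppose that an overlapping pair, say $\{A,C\}$, also has score at least $\eta$. By (8) and (3), the sequence (7) then satisfies $u_{m+1}\ge\eta u_m-3\varepsilon/2$ for $m\le m_k$. Hence

$$u_m\ge\eta^{m-1}s^3-3\varepsilon\qquad(m\le m_k). \tag{9}$$

By Lemma 2, there is $m_*$ with $f_{m_*}\le\eta^{m_*-1}s^3/2$ for all 4-tuples. This contradicts (9) as soon as

$$m_k\ge m_*\quad\text{and}\quad\varepsilon<\eta^{m_*-1}s^3/6. \tag{10}$$

For such $k$, every selected quartet is correct. Almost sure convergence follows from the Borel–Cantelli lemma.

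Without ILS, take $\eta=s$ and $m_*=\lceil2eK/s\rceil$. Then

$$f_{m_*}\le(eK/m_*)^{m_*}\le(s/2)^{m_*}\le s^{m_*+2}/2 .$$

Both conditions in (10) hold when $\log k\ge K's^{-1}\log(1/s)$. □

The argument also tolerates some interaction between copies, such as a rule that the last copy of an essential gene cannot be lost. It can locate the root as well. Appendix A.3 proves the following.

**Proposition 1.** *Consider the hidden-state GDL model, without ILS.*

1. *Fix any integer $r_0\ge1$. Whenever a genome holds fewer than $r_0$ copies, allow the rates of each copy to depend on the states of all of them, subject to the same upper bounds. Then the unrooted species tree is still identifiable, and the chain estimator is still consistent.*
2. *If at least two copies reach the root of $T$ with positive probability, then the rooted topology of $T$ is identifiable.*

## 4 Negative results

### 4.1 Inconsistency of quartet counting

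The following example is a simple form of the failure studied in [18].

**Proposition 2.** *For every $s\le1/5$ there is a hidden-state GDL model on four species, with survival bound $s$ and one duplication per family, under which exact ASTRAL-multi converges almost surely to a wrong tree.*

*Proof.* Take $T=((A,B),(C,D))$, with a WGD on the stem at which every family duplicates. Losses occur only on pendant edges. The mother copy is always kept in $A$ and $C$, and the daughter is always kept in $B$ and $D$. Each of the other four copies is kept independently with probability $s$.

The expected number of ways to choose one copy per species is $(1+s)^4$. The topology $ac|bd$ accounts for $1+s^4$ of these, and $ad|bc$ for $2s^2$. The true topology accounts for the remaining $4s(1+s+s^2)<1$. The law of large numbers finishes the proof. □

In this example there are finitely many possible gene trees, and the single-copy tree $ac|bd$ has probability $(1-s)^4$. For small $s$, the exact versions of ASTRAL/ONE [9], ASTRAL-Pro [19] and MulRF [4] therefore fail too. Each optimizes a sum of per-gene scores, and on that gene tree each strictly prefers $AC|BD$.

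The chain estimator rejects the pair $\{A,C\}$ here, because $f_4(ABCD)>0$ while $f_5(ACBD)=0$.

### 4.2 Lower bounds for all methods

**Theorem 3 (Lower Bounds).** *Let $T=(((A,B),C),D)$ and $T'=(((A,C),B),D)$, with unit edge lengths, and let $0<s\le10^{-4}$.*

1. *If duplication rates are allowed to be unbounded, there are hidden-state GDL models on $T$ and $T'$ with the same gene tree distribution. Both have survival bound $s$, bounded loss rates and finite expected family size.*
2. *For every $\Lambda>0$ there are hidden-state GDL models on $T$ and $T'$, with survival bound $s$ and duplication bound $\Lambda$, such that any estimator that is correct with probability at least $2/3$ under both needs*

$$k\ge\tfrac13\,(5120\,s)^{-\Lambda/(15360\,s)} .$$

For fixed $\Lambda$, part 2 and Theorem 2 show that the worst-case sample complexity for four species, without ILS, is $\exp(\Theta(s^{-1}\log(1/s)))$ as $s\to0$.

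*Proof.* We construct a model on $T$ whose gene tree distribution is invariant under interchanging $B$ and $C$. The same interchange turns it into the required model on $T'$.

Losses occur only on the pendant edges of $A$, $B$ and $C$. The state of a copy includes a set $P\subseteq\{A,B,C\}$ of species in which it is protected. Its loss rate is $0$ on the pendant edges of those species and $\log(1/s)$ on the remaining ones among the three. So the set of species that retain the copy is obtained from $P$ by adding each missing element independently with probability $s$. We call this operation *noise*.

**Lemma 3.** *Let $\omega$ be a probability law on the subsets of a set of size $j\le6$. Suppose that $\omega(U\cup\{i\})\ge10s\,\omega(U)$ for all $U$ and all $i\notin U$. Then $\omega$ is obtained by applying noise to some probability law.*

*Proof.* Inverting the noise one coordinate at a time gives the signed measure

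$$\omega^\circ(U)=(1-s)^{|U|-j}\sum_{V\subseteq U}\Big(\frac{-s}{1-s}\Big)^{|U\setminus V|}\omega(V),$$

which has total mass $1$. By hypothesis, the term of the sum indexed by $V$ has absolute value at most $9^{-|U\setminus V|}\omega(U)$. So the terms with $V\ne U$ total at most $((10/9)^6-1)\,\omega(U)\le\omega(U)$ in absolute value. Hence $\omega^\circ\ge0$. □

Set

$$\delta=10s,\qquad q=2560s,\qquad h=\frac{1-3\delta}{7}\ge\frac18,\qquad\theta=\frac{\delta}{q(1-q)}\le\frac1{128}.$$

Note that $2q<1$. Define laws on subsets of $\{A,B,C\}$, and on pairs of subsets, by

$$\omega(U)=h\,\mathbf 1[U\ne ABC]+\delta\,\mathbf 1[U\in\{ABC,AC,B\}],$$

$$\omega_2=\omega\otimes\omega+\theta\,(\mathbf 1_{AC}-\mathbf 1_\emptyset)\otimes(\mathbf 1_B-\mathbf 1_\emptyset).$$

Both marginals of $\omega_2$ equal $\omega$. Since $\theta\le h^2/2$, the ratio $\omega_2/(\omega\otimes\omega)$ lies in $[1/2,3/2]$. Adding an element to a set multiplies $\omega$ by at least $\delta/(h+\delta)\ge3\delta$, and so multiplies $\omega_2$ by at least $\delta$. Lemma 3 therefore applies to both laws, with a pair of subsets viewed as a subset of a six-element set. It gives laws $\omega^\circ$ and $\omega_2^\circ$.

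Duplications occur only on the edge above the common ancestor of $A$, $B$ and $C$. Divide this edge into consecutive windows of lengths $2^{-1},2^{-2},\dots$. The initial copy has generation $1$ and a protected set drawn from $\omega^\circ$. A copy of generation $i$ can duplicate only in window $i$, at a constant rate chosen so that it does so with probability $q$. The two new copies have generation $i+1$ and receive fresh protected sets drawn jointly from $\omega_2^\circ$. This branching process is subcritical, so the expected family size is finite.

To compute the gene tree law, write rooted MUL-trees as monomials. The product of two trees joins them at a new root, and the empty tree is the unit $1$. Extend this commutative, non-associative product bilinearly. It satisfies $\|xy\|_1\le\|x\|_1\|y\|_1$.

A copy that does not duplicate produces a tree with law

$$\Psi=h\,(1+a+b+c+ab+ac+bc)+\delta\,\big((ab)c+ac+b\big).$$

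Let $\psi$ be the law of the tree produced by a copy that does duplicate. It does not depend on the generation. The unconditional law is $\pi=(1-q)\Psi+q\psi$.

The trees produced by two sibling copies are independent unless neither sibling duplicates. In that case their retention sets have joint law $\omega_2$. Therefore

$$\psi=\pi\pi+(1-q)^2\theta\,(ac-1)(b-1).$$

Substituting, and using $q(1-q)\theta=\delta$, we obtain

$$\pi=(1-q)\Big[h\,(1+a+b+c+ab+ac+bc)+\delta\,\big(1+(ab)c+(ac)b\big)\Big]+q\,\pi\pi. \tag{11}$$

The bracket is symmetric in $b$ and $c$. So the law $\pi'$ obtained by interchanging them also solves (11). Then $\|\pi-\pi'\|_1\le2q\|\pi-\pi'\|_1$, which forces $\pi=\pi'$. The full gene tree is this tree joined to the single copy in $D$. This proves part 1.

For part 2, we have $H=3$, so put $\bar\lambda=\Lambda/3$. Use only $g=\lfloor\bar\lambda/(2q)\rfloor$ windows, of equal length, and let generation $g+1$ never duplicate. The duplication rate is then at most $-g\log(1-q)\le2qg\le\bar\lambda$.

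The topologies in the truncated and untruncated models can be coupled to agree unless a copy of generation $g+1$ duplicates in the latter. This has probability at most $q(2q)^g$. By part 1, the truncated models on $T$ and $T'$ are therefore within total variation distance

$$(2q)^{g+1}\le(2q)^{\bar\lambda/(2q)}.$$

The distance between their $k$-fold products is at most $k$ times this. It must be at least $1/3$ if an estimator succeeds with probability $2/3$ under both. □

## 5 Discussion and Conclusion

Under GDL, identifiability of the species tree does not require exchangeability. It follows from two features of the model: a speciation gives both descendant species a real chance of keeping each copy, and duplications take time. The first feature plays the role that insertion tolerance plays in percolation [11]. Biased loss can make a wrong gene tree arbitrarily common. With bounded rates, however, it cannot reproduce the whole distribution generated by another species tree.

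Exchangeability does affect the amount of data needed. On a fixed tree with a fixed duplication rate, the bound of [6] is singly exponential in the loss rate. The models in Theorem 3 have loss rate $\log(1/s)$, and they force every method to use a doubly exponential number of genes. So the chain estimator will not be practical under extreme loss bias, and no other method will be practical in the worst case. When quartet counts mislead, the correcting signal in our proof comes from families that kept several old paralogs. These are the families that single-copy filtering discards.

Our results assume true gene trees and no horizontal transfer, and we have not run simulations. Long chains may be sensitive to gene tree estimation error, which deserves study. Three theoretical questions remain open. Can assumption (N) be removed from Theorem 1? What is the optimal sample complexity with ILS? Does identifiability survive arbitrary interactions within a genome, with no threshold $r_0$?

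## A Additional proofs

### A.1 Proof of Lemma 1 with ILS

With ILS, the ortholog of $a$ in $B$ may already appear elsewhere in the chain. To deal with this we use a neutral duplication to create a new cherry.

Let $v$ be the most recent common ancestor of $A$ and $B$. Let $e$ be the edge of $T$ above $v$, with length $|e|$ and coalescence rate $\rho$. Neither $C$ nor $D$ lies below $e$.

For a copy $y$ arriving at $v$, let $\mathcal A_y$ and $\mathcal B_y$ be the subtrees of its $A$-side and $B$-side copies. Call $y$ *sealed* if, within $e$, its ancestral line takes the daughter side of a duplication whose mother side has an observed descendant. Otherwise call $y$ *open*. This status does not depend on the descendants of $y$.

Split $f_m(ACBD)=f^{\rm sealed}+f^{\rm open}$ according to the status of the ancestor $y$ of $a$. Write $F=(x_1,\dots,x_m,d)$ for the rest of a candidate chain. Let $P(a,F\mid\mathcal L)$ be the probability that $(a,F)$ is a chain, given the locus tree $\mathcal L$.

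**Sealed copies.** Fix a daughter subtree that seals $y$. Its leaves form a clade of the gene tree with no leaf from $C$ or $D$. By (1), $P(a,F\mid\mathcal L)=0$ unless $F$ avoids this subtree.

If $F$ avoids it, then $P(a,F\mid\mathcal L)$ does not depend on $\mathcal B_y$, because exactly one lineage leaves the subtree. Moreover, any $B$-leaf in $\mathcal B_y$ extends the chain. Conditioning on everything except the evolution of $\mathcal B_y$ gives

$$f_{m+1}(ABCD)\ge s\,f^{\rm sealed}. \tag{12}$$

**Open copies.** Let $\varphi(y,F)$ be the probability that $(a^\circ,F)$ is a chain when $\mathcal A_y$ is replaced by a single lineage ending at a leaf $a^\circ$ of $A$. It depends only on the history outside $\mathcal A_y$.

Suppose that $y$ is open and that $\mathcal A_y$ contains an $A$-leaf $a$. Let $\mathcal L^+$ be obtained by grafting any nonempty daughter subtree onto the ancestral line of $y$, in the lower half of $e$. We claim that, for some $\kappa=\kappa(\rho|e|)>0$,

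$$P(a,F\mid\mathcal L)\le\varphi(y,F)/\kappa,\qquad P(a,F\mid\mathcal L^+)\ge\kappa\,\varphi(y,F). \tag{13}$$

We treat $\mathcal L$ and $\mathcal L^+$ together. Let $\mathbf P_1$ be the coalescent law conditioned only on the constraints inside $\mathcal A_y$ and inside the graft, including the constraint at the top of the graft. Elsewhere $\mathbf P_1$ is an unconditioned coalescent.

Call a lineage *extra* if it exits the graft, or if it exits $\mathcal A_y$ without carrying $a$. Let $\Gamma$ be the genealogy obtained by ignoring the extra lineages and regarding the lineage of $a$ as a single leaf. By the sampling consistency of the coalescent [7], under $\mathbf P_1$ it is the unconditioned coalescent on the locus tree that defines $\varphi$.

Let $E$ be the event that all remaining constraints hold, and let $E^\circ$ be the event that they hold for $\Gamma$. Then $E\subseteq E^\circ$. Since $y$ is open, the extra lineages meet no remaining constraint within $e$. So $E^\circ$ implies $E$ whenever all extra lineages have merged into $\Gamma$ by the top of $e$.

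Given $\Gamma$, each pair of extra lineages merges at rate $\rho$, and each extra lineage merges at rate $\rho$ with each lineage of $\Gamma$ in its locus. The lineage of $a$ is always in that locus. So in the upper half of $e$, the number $i$ of extra lineages decreases at rate at least $\rho\,i(i+1)/2$.

The reciprocals of these rates are summable. Hence zero is reached within time $|e|/2$ with probability at least some $\kappa>0$, whatever the initial number. It follows that

$$\kappa\,\mathbf 1_{E^\circ}\le\mathbf P_1[E\mid\Gamma]\le\mathbf 1_{E^\circ}.$$

For any event $U$ determined by $\Gamma$, the probability $\mathbf P_1[U\mid E]$ therefore lies between $\kappa\,\mathbf P_1[U\mid E^\circ]$ and $\mathbf P_1[U\mid E^\circ]/\kappa$. This proves (13).

Now suppose that the graft contains leaves $a'$ of $A$ and $b'$ of $B$. If $(a,F)$ is a chain, then by (1) the lineage of $a$ carries no leaf of $F$ at the grafting point. Interchange this lineage with the lineage of the graft from that point upward. This preserves the conditioned law, since the constraints involve only numbers of lineages. It also puts the clade of the graft in the place of $a$. Therefore

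$$\mathbf P\big[(a',b',F)\text{ is an }ABCD\text{-chain}\mid\mathcal L^+\big]\ge\kappa\,\varphi(y,F). \tag{14}$$

**Summing over grafts.** Put $\Sigma=\mathbf E\big[\sum_{y\text{ open}}\sum_F\varphi(y,F)\big]$. Given the history outside $\mathcal A_y$ and the initial state of $\mathcal A_y$, the expected number of its $A$-leaves is at most $e^\Lambda$. By (13),

$$f^{\rm open}\le e^\Lambda\,\Sigma/\kappa. \tag{15}$$

Call a neutral duplication in the lower half of $e$ *good* if its daughter, followed thereafter only through mothers, is observed in both $A$ and $B$. Let $a'$ and $b'$ be the resulting leaves. Such a duplication is good with probability at least $s_0^2$. Distinct good duplications give distinct leaves $a'$, because the duplication is the last one at which the line to $a'$ takes the daughter side.

Given the states along a line of mothers, its neutral duplications form a Poisson process of rate $\lambda_0$, marked by independent daughter histories. We apply the Mecke equation [8, Theorem 4.1] to each such line. It says that an expected sum over neutral duplications equals $\lambda_0$ times the expected integral, along all lineages, of the same summand evaluated after grafting an independent daughter history.

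Apply this to the number of chains $(a',b',F)$ arising from good duplications. In the integral, keep only the ancestral lines of open copies $y$ for which $\mathcal A_y$ has an $A$-leaf. These lines are disjoint within $e$: if two of them separated there, the one taking the daughter side would be sealed. Given the history outside $\mathcal A_y$, an $A$-leaf exists with probability at least $s_0$. By (14),

$$f_{m+1}(ABCD)\ge\tfrac12\lambda_0|e|\,s_0^3\,\kappa\,\Sigma. \tag{16}$$

Combining (12), (15) and (16) gives (3) with

$$\eta=\tfrac12\min\big\{s,\ \tfrac12\lambda_0|e|\,s_0^3\,\kappa^2e^{-\Lambda}\big\}.$$

Take the minimum over the finitely many edges $e$. □

### A.2 Proof of Lemma 2 with ILS

Only the convergence of $\sum_m f_mz^m$ remains to be shown. A chain need not be a caterpillar in the locus tree, but its plan is still restricted.

Call a duplication node of a plan a *link* if its daughter child is an internal node. The daughter subtree of a link is a clade of the gene tree with at least two leaves of the chain. By (1), no three of these subtrees are pairwise disjoint.

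Cut the daughter edge of every link. This divides the internal nodes into *pieces*, and the pieces form a rooted tree with at most two tips. Let $\mathcal P_j$ be the set of plans with $j$ leaves that have this property.

Within a piece, only a speciation node can have two children. So two nodes of a piece are related by ancestry exactly when their points in $T^{\mathcal Q}$ are, and a piece is determined by its set of points. A plan in $\mathcal P_j$ is thus determined by:

- the descending sequence of the points of the $i$ links that lead from the top piece to the first tip;
- the descending sequence of the points of the $i'\ge0$ further links that lead to the second tip;
- the piece in which the second sequence starts, for which there are at most $i+1$ choices;
- the set of points of the non-link nodes in each of the $i+i'+1$ pieces.

Give each internal node a weight $\zeta>0$. The possible sets of non-link points in one piece have total weight at most $\sum_l(\zeta L)^l/l!=e^{\zeta L}$. Hence

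$$\sum_{j\ge2}\zeta^{j-1}\nu_j(\mathcal P_j)\le\sum_{i,i'\ge0}(i+1)\frac{(\zeta L)^{i+i'}}{i!\,i'!}\,e^{\zeta L(i+i'+1)}<\infty .$$

By (5), $f_m\le M^{2m+3}\nu_{m+2}(\mathcal P_{m+2})$. Taking $\zeta=zM^2$ completes the proof. □

### A.3 Proof of Proposition 1

**Part 1.** Lemma 2 uses only the upper bound on duplication. Following lines of mothers gives (6) with $s_0$ in place of $s$. Separate species lineages still evolve independently given their initial states. So it suffices to prove (4) with some positive constant.

Suppose that $|J|\ge r_0$. Both products in (4) vanish unless the genome holds at least $r_0$ copies along the whole path from $v$ to $B$. Until the number of copies falls below $r_0$, the process agrees with the one without interactions. So both expectations equal those of that process, and (4) holds with constant $s_0$.

Suppose that $|J|<r_0$. Following at most $r_0$ lines of mothers shows that the left side of (4) is at least $s_0^{r_0}$. Comparison with $Y$ shows that the expectation on the right is at most $e^{\Lambda r_0}$.

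So Lemma 1 holds with $\eta=\min\{1/3,(s_0e^{-\Lambda})^{r_0}\}$. The proofs of identifiability and consistency are then unchanged.

**Part 2.** Fix three species with rooted triple $AB|C$. Use caterpillars $(a,x_1,\dots,x_m)$ with $m\ge4$, in which the $x_i$ alternate between $B$ and $C$ and there is no leaf $d$.

If $x_1$ belongs to $C$, then every side of a split with at least two leaves contains a $C$-leaf. The proof of Lemma 1 therefore applies. The proof of Lemma 2 also applies, since it bounds the expected number of all caterpillars of a given size.

With positive probability, two copies at the root both survive along lines of mothers in all three species. They then give the caterpillar $(a_1,b_1,c_1,b_2,c_2)$. So the alternating sequence of expectations is positive at $m=4$, which replaces (6).

As in Theorem 1, the pair $\{A,B\}$ is extendable and $\{A,C\}$ is not. Interchanging $A$ and $B$ shows that $\{B,C\}$ is not extendable either. So the distribution determines every rooted triple, and hence the rooted tree. □
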